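# A Cube-Root Law for Over-the-Air Federated Learning with Causal Local Channel Knowledge and a Peak Power Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast over-the-air federated learning can converge when $K$ peak-power-limited devices know their own current channel fade but not their future fades. We consider independent Rayleigh block fading, a large peak signal-to-noise ratio $P\ge K$, a model dimension $M\ge\max\{K,\ln^2P\}$, and smooth, strongly convex losses with Lipschitz Hessians. Up to powers of $\ln P$, the smallest long-run factor by which any protocol contracts the optimality gap per iteration is $K^{1/3}/P$. Aligning all devices to the weakest link cannot improve on the order $K/P$, while knowledge of future fades gives $1/P$. The lower bound holds for every $M$ and for all nonlinear codes, even with unlimited feedback of past outputs and fades. A scheme that defers and later repairs what a fade removes attains it. For fading with integer diversity order $\nu$ and $K\le P^\nu$, the exponent $1/3$ becomes $1/(\nu(\nu+2))$.**

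## I. Introduction

In over-the-air federated learning, the wireless channel adds the updates of the devices. The sum is correct only if the devices compensate for their fades, and a peak power limit prevents a device in a deep fade from doing so. The usual remedy is to scale every device down to the weakest one, which becomes costlier as the network grows.

Adhikary and Mehta [1] study descent at a prescribed rate under such a limit. Their power control problem requires the future fades. They replace it with a causal problem, whose closed-form solution is governed by the device with the smallest ratio of channel gain to gradient norm. This raises two questions. Must the weakest device set the speed of learning? How much is lost by not knowing the future fades?

Lattice codes compute sums reliably over the air [2], and the rates obtained for fading channels in [3] depend on the weakest link. In [4], [5], only the strongest devices transmit, which uses a ranking of all current fades and an average power constraint. In [6], a device selects one of several slots for an analog transmission. In the simulations of [7], knowing the future fades reduces the error of analog aggregation under long-term power budgets by only about 1%. Lower bounds for over-the-air optimization without fading are given in [8], [9]. For computing sums over fading channels, the published converses that we know of are cut-set bounds. These neither worsen with $K$ nor distinguish causal from non-causal channel knowledge.

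### A. Contributions

We answer both questions by optimizing over all protocols, rather than over the powers of an analog scheme. The following statements are for Rayleigh fading and large $P$, and they omit powers of $\ln P$.

- We prove that no causal protocol contracts the optimality gap by a factor smaller than $\min\{K,P\}^{1/3}/P$ per iteration. This holds for every model dimension and with full feedback of the past. The server may also broadcast a polylogarithmic number of bits about the current fades.
- We construct a protocol that attains $K^{1/3}/P$ when $K\le P$ and $M\ge\max\{K,\ln^2P\}$, for smooth, strongly convex losses with Lipschitz Hessians. A device uses only its own fades, and the server needs no channel knowledge.
- We show that $1/P$ is attainable, and optimal, when $K\le e^P$ and each device knows its own fades $O(\ln(KP))$ iterations ahead. Under the preceding conditions, causality thus costs a factor $K^{1/3}$ in peak power.

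We prove all three results for every integer diversity order.

### B. Organization and Notations

Section II defines the protocols. Section III gives the lower bound, and Section IV gives the schemes. Section V compares the rates, and Section VI concludes. The longer proofs are in the Appendix.

*Notations:* We write $\Lambda=\ln P$. Mutual information $I(\cdot\,;\cdot)$ and differential entropy $\mathsf H(\cdot)$ are in nats. For an index set $\mathcal A$, $\theta_{\mathcal A}=(\theta_k)_{k\in\mathcal A}$, and $\theta_{-k}$ omits index $k$. Throughout, $P$ exceeds a constant $P_0$. Unless stated otherwise, $P_0$, $C$, and the constants in $O(\cdot)$ depend only on the fading distribution.

## II. System Model

Device $k\in\{1,\dots,K\}$ holds a twice differentiable loss $F_k:\mathbb R^M\to\mathbb R$, determined by its dataset. The parameter server seeks the minimizer $w^*$ of $F=\frac1K\sum_kF_k$. For known constants $L\ge1\ge\delta>0$ and $L_2\ge0$, we assume that

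$$\|\nabla F_k(0)\|\le\sqrt M,\qquad \|\nabla^2F_k\|\le L,\qquad \nabla^2F\succeq\delta I_M,$$

and that $\nabla^2F_k$ is $L_2$-Lipschitz. After scaling, this includes full-rank linear regression. Unlike [1], we do not assume that a local gradient is an unbiased estimate of the global one, since $w^*$ depends on every dataset.

An iteration consists of $M$ real channel uses. After phase compensation, the server receives in iteration $n$

$$y(n)=\sum_{k=1}^K h_k(n)x_k(n)+z(n),\qquad \|x_k(n)\|^2\le MP. \tag{1}$$

The noise vectors $z(n)\sim\mathcal N(0,I_M)$ and the fades $h_k(n)\ge0$ are all independent of each other and of the data. The fades share a continuous distribution with $\mathbb E[h^2]=1$ and

$$c_1t^\nu\le\Pr(h^2\le t)\le c_2t^\nu,\qquad 0<t\le1, \tag{2}$$

where $0<c_1\le1\le c_2$ and the diversity order $\nu$ is a positive integer. Rayleigh fading has $\nu=1$, and Nakagami-$m$ fading with integer $m$ has $\nu=m$. Let $h(n)$ be the vector of fades, $v_k(n)=h_k(n)x_k(n)$, and $v(n)=\sum_kv_k(n)$.

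### A. Protocols and Contraction Factor

The history $\mathcal P_n$ consists of all outputs and all fades before iteration $n$. In a *causal protocol with $b$ coordination bits*, everyone knows $\mathcal P_n$. The server observes $h(n)$ and broadcasts a $b$-bit function $m(n)$ of $(\mathcal P_n,h(n))$. Device $k$ then transmits an arbitrary function of

$$\big(F_k,\ \mathcal P_n,\ h_k(n),\ m(n)\big)$$

that obeys the limit in (1) for all arguments. Any information about the data, including gradient norms, must travel over (1). In a *non-causal protocol*, the transmission may also depend on all present and future fades. Both kinds may be randomized.

After $N$ iterations, the server computes $w(N)$ from all outputs and fades. The optimality gap is $G(N)=F(w(N))-F(w^*)$. A factor $\alpha$ is *achievable* if there are protocols for which $\Pr(G(N)>\alpha^N)\to0$ as $N\to\infty$, uniformly over the admissible losses. We denote the infimum of the achievable factors by $\alpha_b$ for causal protocols and by $\alpha_{\rm nc}$ for non-causal ones.

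## III. Convergence Analysis

The following bound applies to every causal protocol.

**Result 1:** For all $K$, $M$, and $b\ge0$,

$$\alpha_b\ \ge\ \underline\alpha\triangleq\frac1{P\Lambda^{C}}\left(\frac{\min\{K,P^\nu\}}{(1+b)^{\nu+1}}\right)^{\frac1{\nu(\nu+2)}}. \tag{3}$$

Moreover, let $F_k(w)=\frac12\|w-\theta_k\|^2$, with $\theta_1,\dots,\theta_K$ independent and uniform on $[0,1]^M$. Then, for every $N$, every causal protocol with $b$ coordination bits has $\mathbb E[G(N)]\ge M\underline\alpha^N/(4\pi eK^2)$.

*Proof:* See Appendix A. ∎

For Rayleigh fading and $K\le P$, the cube root has the following informal explanation. We measure information per iteration in units of $M/2$ nats.

- The output carries at most about $\ln(KP)$ units. Of these, $\ln(1/\alpha)$ must describe $w^*$.
- The signal of each device must also carry $\ln(1/\alpha)$ units. At most $\ln(P/K)$ of them fit below the received power $P/K$ that all devices can typically afford.
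- A component at received power $\rho>P/K$ is out of reach for about $j=K\rho/P$ devices, whose identities cannot be anticipated. Their missing contributions disturb the output at power $j\rho=K\rho^2/P$. Hence, each octave of $\rho$ spoils two octaves of the output.

Together, these give $\ln(1/\alpha)+2[\ln(1/\alpha)-\ln(P/K)]\lesssim\ln(KP)$, or $\alpha\gtrsim K^{1/3}/P$.

The proof uses the relation between mutual information and minimum mean square error (MMSE) [10], and an estimation step from the proof of the entropy power inequality in [11]. It compares the true channel with a statistically equivalent one, in the spirit of [12], [13].

## IV. Descent with Deferred Repair

Our schemes compute sums modulo a prime $Q$, as in [2]. Each symbol has many integer representations, and a device chooses one that suits its fades. This follows the idea of coding around known defects [14], and it is related to universal codes for parallel channels [15].

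A *box* is a set $\mathcal B=\mathbb Z^n\cap\prod_i[-r_i,r_i]$ with integers $0\le r_i<Q/2$. Its *double* has half-widths $2r_i$.

**Lemma 1:** Consider at most $t$ boxes in $\mathbb Z^n$, each with at least $2tQ$ points. There is a $\gamma\in\mathbb Z_Q^n$ such that $u\mapsto\gamma^Tu \bmod Q$ maps the double of every one of them onto $\mathbb Z_Q$.

*Proof:* Draw $\gamma$ uniformly. For a box with $\beta$ points, let $X$ count the ordered pairs of points with equal images. Then $\mathbb E[X]\le\beta+\beta^2/Q$. By the Cauchy–Schwarz inequality, $X\ge\beta^2/Q$ always, and $X\ge2\beta^2/Q$ if the image has at most $Q/2$ elements. Markov's inequality for $X-\beta^2/Q$ bounds the probability of the latter event by $Q/\beta\le1/(2t)$. Thus, for some $\gamma$, every image has more than $Q/2$ elements. The sum of such a set with itself is $\mathbb Z_Q$. ∎

The next lemma converts unreliable modular sums into descent. It uses modular quantization and a quantized preconditioner, as in [16].

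**Lemma 2:** Let $Q\ge\max\{2K,P\}$ be prime. Suppose that a scheme works in frames of fixed length and lets the server estimate, on average, $\sigma$ sums per iteration. Each sum is over $\mathbb Z_Q$ and has one symbol from every device. Suppose that, whatever the symbols, each estimate is correct outside an event that has probability at most $1/\Lambda$ and is determined by the fades and noise of its frame. Then every $\alpha>e^{-2R}$ is achievable, where

$$R=\frac\sigma M\Big(1-\frac5\Lambda\Big)\ln\lfloor Q/K\rfloor. \tag{4}$$

The only additional feedback needed is the broadcast of the model.

*Proof:* See Appendix B. ∎

To contribute an integer vector $u$, a device with fade $h$ transmits $\Lambda u/h$. This satisfies (1) if $\|u\|^2\le M\omega P'$, where

$$\omega=\min\{h^2,1\},\qquad P'=P/\Lambda^2.$$

The server rounds $y(n)/\Lambda$. Each coordinate of the integer sum is then wrong with probability at most $2e^{-\Lambda^2/8}$.

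Let $\mathcal R$ contain those $r\in\{0,1,2,4,\dots\}$ with $2r\le\sqrt{P'}$, so that $|\mathcal R|\le\Lambda$. Let $r(\omega)$ be the largest $r\in\mathcal R$ with $2r\le\sqrt{\omega P'}$. Then

$$2r(\omega)+1\ge\tfrac12\sqrt{\omega P'}. \tag{5}$$

The *deferred repair* scheme has the parameters

$$d=\lceil\Lambda\rceil,\quad p=\Big\lfloor\frac M{(\nu+1)d}\Big\rfloor,\quad D=(\nu+1)p,\quad \epsilon=(K\Lambda^3)^{-1/\nu},\quad q^2=\frac{\epsilon P'^{\,\nu+2}}{\Lambda^7},$$

and a prime $Q\in[q^d,2q^d]$. For $r\in\mathcal R$, let $\mathcal B_r$ be the box with $(\nu+1)d$ half-widths equal to $r$ and $d$ half-widths equal to $\lfloor2q/(2r+1)^{\nu+1}\rfloor$. We take $\gamma$ from Lemma 1 for these boxes. Appendix C checks the hypotheses.

A frame has $D$ opening iterations followed by $p$ repair iterations. One symbol is assigned to each pair of an opening iteration and a repair iteration. It occupies $(\nu+1)d$ coordinates of the former and $d$ coordinates of the latter. Every iteration thus uses $Dd\le M$ coordinates.

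1. *Opening:* In opening iteration $i$, a device observes its $\omega_i$. For each of the $p$ symbols concerned, it finds $(u,u')$ in the double of $\mathcal B_{r(\omega_i)}$ that $\gamma$ maps to the symbol. It contributes the long part $u$, which is always feasible, and stores $u'$.
2. *Repair:* In a repair iteration, the device observes its $\omega'$. It contributes the stored part from opening iteration $i$ if $\omega_i\omega'\ge\epsilon$, and zeros otherwise. If the resulting vector violates (1), it stays silent.
3. *Decoding:* The server applies $\gamma$ to the rounded coordinates of each symbol.

A deep fade leaves a large stored part. However, such fades are rare, and each repair iteration pools its power over $D$ independent opening fades.

**Result 2:** If $K\le P^\nu$ and $M\ge\max\{K,\Lambda^2\}$, then deferred repair gives

$$\alpha_0\le\Lambda^C\,\frac{K^{1/(\nu(\nu+2))}}P.$$

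Hence, under these conditions and for $b$ at most a fixed power of $\Lambda$, $\alpha_b$ equals $K^{1/(\nu(\nu+2))}/P$ up to powers of $\Lambda$.

*Proof:* See Appendix C. ∎

The dependence on $K$ disappears if the devices can look ahead.

**Result 3:** For all $M$ and all $K\le e^P$,

$$\frac1{1+P}\le\alpha_{\rm nc}\le\frac{\Lambda^C}P.$$

The upper bound only requires each device to know its own fades $\lceil\ln(KP)\rceil$ iterations ahead.

*Proof:* See Appendix D. ∎

## V. Numerical Results

We evaluate the above formulas for Rayleigh fading; no simulation is involved. As a benchmark, we use *weakest-link alignment*, in which $\|v_k(n)\|^2\le MP\min_lh_l^2(n)$ for all $k$. The powers in [1, (23)] reduce to this rule when the gradient norms are equal. Since $\mathbb E[\min_lh_l^2]=1/K$, the argument for (8) below shows that every code obeying this rule has $\alpha\ge1/(1+P/K)$.

Table I lists the limit of $\ln(1/\alpha)/\ln P$ as $P\to\infty$, for $K=\lfloor P^\kappa\rfloor$ and $M\ge\max\{K,\Lambda^2\}$. The number of iterations needed to reach a small gap is inversely proportional to this quantity.

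**Table I. Normalized speed of convergence**

| | $0<\kappa\le1$ | $\kappa=1/2$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|---|
| Weakest-link alignment | $\le1-\kappa$ | $\le1/2$ | $0$ | $0$ |
| Best causal protocol ($b=0$) | $1-\kappa/3$ | $5/6$ | $2/3$ | $\le2/3$ |
| Best non-causal protocol | $1$ | $1$ | $1$ | $1$ |

To leading order, a tenfold increase in $K\le P$ costs the best causal protocol 3.3 dB, against at least 10 dB for weakest-link alignment. By (3), removing this penalty through coordination takes at least $\sqrt K$ bits per iteration, up to powers of $\Lambda$. These are scaling laws. We have not optimized the powers of $\Lambda$, which dominate at moderate $P$.

## VI. Conclusions

For large models and $K\le P^\nu$, we determined the best contraction factor of peak-limited over-the-air learning up to powers of $\ln P$. The weakest device need not set the speed of learning, but its effect cannot be removed with causal local channel knowledge. Under Rayleigh fading, the unavoidable power penalty is $K^{1/3}$.

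We have not shown that the lower bound is tight when $K>P^\nu$ or $M<K$. Our schemes also rely on long codes and exhaustive search, so efficient versions remain to be found.

## Appendix

### A. Proof of Result 1

We use the quadratic losses in the statement, which are admissible, and condition on the protocol's own randomness. Let $Y$ and $H$ collect all outputs and all fades. Define

$$s=\sum_k\theta_k,\qquad U=-\mathsf H(s\mid Y,H).$$

We shall prove that

$$\frac{2U}{NM}\le\ln\frac1{\underline\alpha}. \tag{6}$$

This suffices. Since $G(N)=\|s-Kw(N)\|^2/(2K^2)$, the Gaussian maximum entropy bound gives $-U\le\frac M2\ln(4\pi eK^2\,\mathbb E[G(N)]/M)$, which yields the second claim. Next, let $f=\Pr(G(N)>\alpha^N)$. Conditioning on whether this event occurs, we get

$$-U\le\ln2+(1-f)M\ln\big(2K\sqrt{2\alpha^N}\big)+fM\ln K. \tag{7}$$

If $\alpha$ is achievable, the randomness can be fixed so that $f\to0$. Then (6) and (7) give $\alpha\ge\underline\alpha$.

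Since $\mathsf H(\theta_k)=0$, we have the cut-set bound

$$U\le I(\theta_k;Y\mid H,\theta_{-k})\le\sum_n\frac M2\ln\Big(1+\frac{\mathbb E\|v_k(n)\|^2}M\Big)\le\frac{NM}2\ln(1+P). \tag{8}$$

It also holds for non-causal protocols.

If $K>P^\nu$, condition on the data and the entire fade sequences of all but $\lfloor P^\nu\rfloor$ devices. This does not decrease $U$. The signals of those devices can then be subtracted, which leaves a causal protocol with $b$ bits for the remaining devices. If $K<4(1+b)\Lambda^2$, then (6) follows from (8). We may therefore assume that

$$4(1+b)\Lambda^2\le K\le P^\nu.$$

*(a) Preliminaries:* Consider a square-integrable vector $v\in\mathbb R^M$, side information $S$, and an independent $g\sim\mathcal N(0,I_M)$. Define

$$I_\rho(v|S)=I(v;v+\sqrt\rho\,g\mid S),\qquad B_\rho(v|S)=I_\rho(v|S)-I_{2\rho}(v|S).$$

Let $\mathrm{mmse}_\rho(v|S)$ be the MMSE of $v$ given $S$ and $v+\sqrt\rho\,g$. It is at most $M\rho$. By [10], for $\rho\le\rho'$,

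$$I_\rho(v|S)-I_{\rho'}(v|S)=\frac12\int_\rho^{\rho'}\frac{\mathrm{mmse}_u(v|S)}{u^2}\,du\ \in\Big[0,\frac M2\ln\frac{\rho'}\rho\Big]. \tag{9}$$

In particular, $0\le B_\rho\le M$. Neither $I_\rho$ nor $B_\rho$ increases when $S$ is enlarged. Neither changes when $v$ is negated or shifted by a function of $S$, or when $S$ is extended by a variable generated from $S$ and fresh randomness.

**Lemma 3:** (i) If $\mathbb E\|v-v'\|^2\le\rho M/\Lambda^2$, then $|B_\rho(v|S)-B_\rho(v'|S)|\le3M/\Lambda$.

(ii) Let $X_1,\dots,X_l$ be independent given $S$. Let $\mathcal A$ be a random set that contains each index with probability $\tau$. Then, for any $W$,

$$\mathbb E_{\mathcal A}I(X_{\mathcal A};W|S)\le\tau I(X_1,\dots,X_l;W|S).$$

*Proof:* (i) An observation of $v'$ with noise variance $\rho$ is the sum of an observation of $v$ with noise variance $(1-1/\Lambda)\rho$ and one of $v'-v$ with noise variance $\rho/\Lambda$. Hence,

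$$I_\rho(v'|S)\le I_{(1-1/\Lambda)\rho}(v|S)+I_{\rho/\Lambda}(v'-v|S)\le I_\rho(v|S)+\frac M\Lambda+\frac M{2\Lambda}.$$

The same holds at $2\rho$ and with $v$ and $v'$ exchanged.

(ii) Expand $I(X_{\mathcal A};W|S)$ by the chain rule in increasing order. By independence, the term of index $k$ is at most $I(X_k;W|S,X_1,\dots,X_{k-1})$. Now average over $\mathcal A$. ∎

*(b) Information in the output:* Let $\Phi=I(\theta;Y|H)$. Since $\mathbb E\|v(n)\|^2\le K^2MP$, we have $\Phi=O(NM\Lambda)$. We next show that feedback provides little coherent gain, a fact known in sharper form without fading [17].

Let $\mathcal A$ contain each device independently with probability $1/\Lambda$, and write

$$\Phi=I(\theta_{\mathcal A};Y|H)+I(\theta;Y|H,\theta_{\mathcal A}).$$

By Lemma 3(ii), the first term has mean at most $\Phi/\Lambda=O(NM)$. Given $H$, $\theta_{\mathcal A}$, and the earlier outputs, the vector $\Lambda\sum_{k\in\mathcal A}v_k(n)$ is known. Averaged over $\mathcal A$, its mean square distance from $v(n)$ is $(\Lambda-1)\sum_k\mathbb E\|v_k(n)\|^2\le\Lambda KMP$. The maximum entropy bound and Jensen's inequality give

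$$\Phi\le\frac{NM}2\ln(1+KP\Lambda)+O(NM).$$

Let $\Omega=I(\theta;Y|s,H)$ be the information that the output carries beyond the sum. As $\mathsf H(s)\ge0$, we have $I(s;Y|H)\ge U$. Therefore,

$$U+\Omega\le\Phi\le\frac{NM}2\big[\ln(KP)+O(\ln\Lambda)\big]. \tag{10}$$

Since later fades are independent of everything up to iteration $n$, we also have

$$\Omega=\sum_nI_1\big(v(n)\mid s,\mathcal P_n,h(n)\big). \tag{11}$$

*(c) Information in one device's signal:* For a set $\mathcal C$ of devices and $k\in\mathcal C$, let

$$S_{\mathcal C,k}=(Y,H,s,\theta_{\mathcal C\setminus\{k\}}).$$

Let $\lambda_i$ be the mean of $I(\theta_k;Y|s,H,\theta_{\mathcal C\setminus\{k\}})$ when $\mathcal C$ is a uniform set of size $i$ and $k$ is uniform in $\mathcal C$. The chain rule along a random ordering gives $\sum_i\lambda_i=\Omega\le\Phi=O(NM\Lambda)$. Thus, some $i\in[K/2,K-1]$ has $\lambda_i=O(NM\Lambda/K)=O(NM)$. We fix this size, and write $\mathbb E_{\mathcal C,k}$ for the corresponding average.

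**Lemma 4:** $\sum_n\mathbb E_{\mathcal C,k}\,I_1(v_k(n)|S_{\mathcal C,k})\ge U-O(NM)$.

*Proof:* Let $o(n)$ be $v_k(n)$ plus fresh standard Gaussian noise. Let $\mathcal O$ collect these vectors, and let $Z_n=(y(l),o(l))_{l<n}$. Given $\theta_{-k}$, $H$, and $Z_n$, the pair $(y(n),o(n))$ amounts to two independent unit-noise observations of $v_k(n)$. By (8) and (9),

$$U\le I(\theta_k;Y,\mathcal O|H,\theta_{-k})=\sum_nI_{1/2}(v_k(n)|H,\theta_{-k},Z_n)\le\sum_nI_1(v_k(n)|H,Z_n)+NM.$$

The $n$th term on the right equals $I(\theta_k;o(n)|H,Z_n)$. The sum of these terms is therefore at most

$$I(\theta_k;Y,\mathcal O|H)\le I(\theta_k;S_{\mathcal C,k})+I(\theta_k;\mathcal O|S_{\mathcal C,k})\le I(\theta_k;S_{\mathcal C,k})+\sum_nI_1(v_k(n)|S_{\mathcal C,k}).$$

At least one device lies outside $\mathcal C$. Hence, $I(\theta_k;s|\theta_{\mathcal C\setminus\{k\}})\le I(\theta_1;\theta_1+\theta_2)=M/2$. It follows that $\mathbb E_{\mathcal C,k}I(\theta_k;S_{\mathcal C,k})\le M/2+\lambda_i=O(NM)$. ∎

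*(d) Effect of unforeseen fades:* Let $a=\lfloor K/(2(1+b)\Lambda^2)\rfloor$. The next lemma is the central step.

**Lemma 5:** Let $1\le\rho\le P$, and let $j$ be an integer with $\Lambda^3\le j\le c_1a\,(\rho/(P\Lambda^2))^\nu$. Then, for every $n$,

$$B_{j\rho}\big(v(n)\mid s,\mathcal P_n,h(n)\big)\ge\mathbb E_{\mathcal C,k}\,B_\rho(v_k(n)|S_{\mathcal C,k})-O(M/\Lambda).$$

*Proof:* We drop the index $n$. Let $x_k[\eta]$ be what device $k$ would transmit with fade $\eta$ and with its true data, history, and message $m$.

Put $\tau=(1-1/\Lambda)j/a$. By (2) and continuity, there is a $t\le\rho/(P\Lambda^2)$ with $\Pr(h^2\le t)=\tau$. Call a fade *weak* if its square is at most $t$.

*Step 1: Redrawing the weak set.* Draw $\mathcal C$ as above, and a uniform subset $\mathcal A\subseteq\mathcal C$ of size $a$. For each $k\in\mathcal A$, form a weak value $h_k^-$ and a non-weak value $h_k^+$. One of them is the true $h_k$, and the other is drawn afresh from the corresponding conditional distribution. Let $\mathcal J$ contain each $k\in\mathcal A$ with probability $\tau$, independently across $k$ and of everything else. Define a new fade vector $h'$ as follows:

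- $h'_k=h_k^-$ for $k\in\mathcal J$, and $h'_k=h_k^+$ for $k\in\mathcal A\setminus\mathcal J$.
- $h'_k=h_k$ for $k\notin\mathcal C$.
- $h'_{\mathcal C\setminus\mathcal A}$ is drawn from the conditional law of $h_{\mathcal C\setminus\mathcal A}$ given $(\mathcal P,m,h_{\mathcal C^c},h_{\mathcal A})$, evaluated at $h'_{\mathcal A}$ in place of $h_{\mathcal A}$. Any fixed version of this law may be used.

Fix $\mathcal P$, $\mathcal C$, and $\mathcal A$. Let $\mu$ be the law of $(h_{\mathcal A},h_{\mathcal C^c},m)$, and let $\bar\mu$ be the product of the laws of $h_{\mathcal A}$ and $(h_{\mathcal C^c},m)$. The transition $h_{\mathcal A}\to h'_{\mathcal A}$ preserves $\bar\mu$. It therefore moves $\mu$ by at most twice the total variation distance between $\mu$ and $\bar\mu$. The final draw uses the same kernel that extends $\mu$ to the law of $(h,m)$.

By Pinsker's inequality, the laws of $(h',m)$ and $(h,m)$ are thus within $\sqrt{2I(h_{\mathcal A};m|h_{\mathcal C^c})}$ in total variation. By Lemma 3(ii), this mutual information has mean at most $ab/|\mathcal C|\le1/\Lambda^2$ over $\mathcal A$. The mean distance is therefore at most $2/\Lambda$.

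Let $v'=\sum_kh'_kx_k[h'_k]$. By causality, both $(h,m)$ and $(h',m,\mathcal C,\mathcal A)$ are independent of $\theta$ given $\mathcal P$. The two $B$-terms below are therefore averages of one and the same $[0,M]$-valued function of the history, the fade vector, and the message. We obtain

$$B_{j\rho}(v|s,\mathcal P,h)\ge B_{j\rho}(v'|s,\mathcal P,h',m,\mathcal C,\mathcal A)-2M/\Lambda. \tag{12}$$

*Step 2: Revealing the true output.* For $k\in\mathcal A$, let $\Delta_k=v_k-h_k^-x_k[h_k^-]$. It is zero when $h_k$ is weak. By the peak limit, we always have

$$\|\Delta_k-v_k\|^2\le tMP\le\rho M/\Lambda^2. \tag{13}$$

Let $\mathcal T$ consist of $Y,H,s,\mathcal C,\mathcal A,h^\pm_{\mathcal A},\theta_{\mathcal C\setminus\mathcal A}$, and the $\theta_k$ of those $k\in\mathcal A$ whose true fade is weak. Comparing $v'$ and $v$ device by device gives

$$v'=y-z-\sum_{k\in\mathcal J}\Delta_k+(\text{a function of }\mathcal T,\mathcal J,h').$$

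Enlarge the conditioning on the right of (12) to $(\mathcal T,\mathcal J,h')$, and remove the known terms, which include $y$. Lemma 3(i) removes $z$, since $j\rho\ge\Lambda^2$. Finally, $h'$ can be dropped because it is generated from $(\mathcal T,\mathcal J)$ and fresh randomness. Thus,

$$B_{j\rho}(v|s,\mathcal P,h)\ge B_{j\rho}\Big(\sum_{k\in\mathcal J}\Delta_k\,\Big|\,\mathcal T,\mathcal J\Big)-5M/\Lambda. \tag{14}$$

*Step 3: From the sum to one device.* Fix $u\in[\rho,2\rho]$. For $k\in\mathcal A$, let $o_k=\Delta_k+\sqrt u\,g_k$ with independent standard Gaussian vectors $g_k$. Let

$$e_k=\Delta_k-\mathbb E[\Delta_k|\mathcal T,o_{\mathcal A}].$$

Given $\mathcal A$, the set $\mathcal J$ is independent of $(\mathcal T,\Delta_{\mathcal A},o_{\mathcal A})$. When $|\mathcal J|\le j$, adding independent noise to $\sum_{k\in\mathcal J}o_k$ produces an observation of $\sum_{k\in\mathcal J}\Delta_k$ with noise variance $ju$. Hence,

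$$\mathrm{mmse}_{ju}\Big(\sum_{k\in\mathcal J}\Delta_k\,\Big|\,\mathcal T,\mathcal J\Big)\ge\mathbb E\Big[1_{\{|\mathcal J|\le j\}}\Big\|\sum_{k\in\mathcal J}e_k\Big\|^2\Big].$$

Given $|\mathcal J|=l$, the set $\mathcal J$ is uniform. With $\chi=l(l-1)/(a(a-1))\le l^2/a^2$, averaging over $\mathcal J$ gives

$$\mathbb E_{\mathcal J}\Big\|\sum_{k\in\mathcal J}e_k\Big\|^2=\Big(\frac la-\chi\Big)\sum_{k\in\mathcal A}\|e_k\|^2+\chi\Big\|\sum_{k\in\mathcal A}e_k\Big\|^2\ge\frac la\Big(1-\frac la\Big)\sum_{k\in\mathcal A}\|e_k\|^2.$$

No independence among the $e_k$ is needed here.

The size $|\mathcal J|$ has mean $(1-1/\Lambda)j$ and variance at most $j$. By Chebyshev's inequality, it lies in $[(1-2/\Lambda)j,\,j]$ with probability at least $1-1/\Lambda$. Also, $j/a\le1/\Lambda$. The above MMSE is therefore at least

$$\Big(1-\frac4\Lambda\Big)\frac ja\;\mathbb E\sum_{k\in\mathcal A}\|e_k\|^2.$$

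For fixed $\mathcal C$, $\mathcal A$, and $k\in\mathcal A$, we have $\mathbb E\|e_k\|^2\ge\mathrm{mmse}_u(\Delta_k|S_{\mathcal C,k},h_{\mathcal A}^\pm)$. Indeed, if $h_k$ is weak, both estimators know that $\Delta_k=0$. Otherwise, $\mathcal T$ and $o_{\mathcal A\setminus\{k\}}$ can be generated from $(S_{\mathcal C,k},h^\pm_{\mathcal A})$ and independent noise.

A uniform element of $\mathcal A$ is uniform in $\mathcal C$. Multiplying by $1/(2ju^2)$, integrating over $u\in[\rho,2\rho]$, and using (9), we get

$$B_{j\rho}\Big(\sum_{k\in\mathcal J}\Delta_k\,\Big|\,\mathcal T,\mathcal J\Big)\ge\Big(1-\frac4\Lambda\Big)\mathbb E_{\mathcal C,\mathcal A,k}\,B_\rho(\Delta_k|S_{\mathcal C,k},h_{\mathcal A}^\pm).$$

By (13) and Lemma 3(i), replacing $\Delta_k$ with $v_k$ costs at most $3M/\Lambda$. We can then drop $h^\pm_{\mathcal A}$, which is generated from $H$ and fresh randomness. Together with (14) and $B_\rho\le M$, this proves the lemma. ∎

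*(e) Summing over octaves:* Let

$$j_0=\lceil\Lambda^3\rceil,\qquad\rho_0=P\Lambda^2\Big(\frac{2^\nu j_0}{c_1a}\Big)^{1/\nu}.$$

Since $a\le P^\nu$, we have $\rho_0\ge1$. Let $i_*=O(\Lambda)$ be the least integer $i\ge0$ with $2^i\rho_0>P$.

For $0\le i<i_*$ and $0\le l\le\nu$, Lemma 5 applies with $\rho=2^i\rho_0$ and $j=2^{\nu i+l}j_0$. The products $j\rho=2^{(\nu+1)i+l}j_0\rho_0$ start non-overlapping octaves above 1. Thus,

$$I_1(v(n)|s,\mathcal P_n,h(n))\ge(\nu+1)\sum_{i<i_*}\mathbb E_{\mathcal C,k}B_{2^i\rho_0}(v_k(n)|S_{\mathcal C,k})-O(M).$$

The sum over $i$ telescopes to $I_{\rho_0}-I_{2^{i_*}\rho_0}$. Here, $I_{\rho_0}\ge I_1-\frac M2\ln\rho_0$ by (9), and $I_{2^{i_*}\rho_0}\le M$ because $\mathbb E\|v_k(n)\|^2\le MP$. Summing over $n$ and using (11) and Lemma 4, we get

$$\Omega\ge(\nu+1)\Big(U-\frac{NM}2\ln\rho_0\Big)-O(NM).$$

Now $\ln\rho_0=\ln P-\frac1\nu\ln\frac K{1+b}+O(\ln\Lambda)$. Substituting in (10) gives

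$$(\nu+2)\frac{2U}{NM}\le(\nu+2)\ln P-\frac1\nu\ln\frac K{(1+b)^{\nu+1}}+O(\ln\Lambda),$$

which is (6). ∎

### B. Proof of Lemma 2

In this proof, $T\to\infty$ is an integer, and constants may depend on everything except $T$ and the particular losses.

*(a) Reliable integer sums:* By the Gilbert–Varshamov bound, there are linear codes over $\mathbb Z_Q$ of every large length with relative distance at least $4/\Lambda$ and rate at least $1-4/\Lambda-\ln2/\ln Q-o(1)\ge1-5/\Lambda$. All devices use the same code, so the sum of their codewords encodes the sum of their messages. The frames are independent. By Hoeffding's inequality, the fraction of wrong symbols is below $2/\Lambda$, and decoding succeeds, except with probability exponentially small in the length.

Let each message symbol be a digit in base $X=\lfloor Q/K\rfloor$. The digit sums are below $Q$, so the server obtains them as integers.

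*(b) Averaging:* Suppose that the devices hold $\xi_k\in\mathbb R^M$, whose average is known to have entries of magnitude at most $A$. Device $k$ rounds $e^T\xi_k/A$ to an integer vector. The entries of the sum of these vectors have magnitude at most $K(e^T+1)$. They are thus determined by their residues modulo $X^l$, for some $l=T/\ln X+O(1)$.

Each device reduces its entries modulo $X^l$ and sends their $Ml$ digits using (a). The server obtains the average to within $Ae^{-T}$ per entry. This takes $(1+o(1))T/R$ iterations and fails with probability exponentially small in $T$.

*(c) Descent:* The protocol maintains a known bound $r\ge\|w-w^*\|$, starting from $w=0$ and $r=\sqrt M/\delta$. Since $\|\nabla F(w)\|\le Lr$, one call of (b) gives $\hat g$ with $\|\hat g-\nabla F(w)\|=O(re^{-T})$. For large $T$, the update $w\leftarrow w-\hat g/L$ allows $r$ to be multiplied by $1-\delta/(2L)$. After $O(T)$ updates, $r\le e^{-T}$.

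At this point, $M$ further calls give an estimate $\hat\Gamma$ of the Hessian. It is within $O(e^{-T})$ of $\nabla^2F$ throughout the ball of radius $e^{-T}$ around $w^*$. Within that ball, $\nabla F(w)=\bar\Gamma(w-w^*)$, where $\bar\Gamma$ is an average of such Hessians. Each update $w\leftarrow w-\hat\Gamma^{-1}\hat g$ therefore allows $r$ to be multiplied by $O(e^{-T})$.

After $T^2$ such updates, the gap is at most $Lr^2/2\le e^{-2T^3(1-o(1))}$. The protocol has made $T^2+O(T)$ calls, which take $(1+o(1))T^3/R$ iterations. All of them succeed with probability tending to one. Taking the largest $T$ that fits in $N$ iterations proves the lemma. ∎

### C. Proof of Result 2

*(a) Parameters:* Since $M\ge\max\{K,\Lambda^2\}$, we have $p\ge1$, $D\ge K/(4\Lambda)$, and $Dd/M=1-O(1/\Lambda)$. Since $K\le P^\nu$, we have $\ln(1/\epsilon)=O(\Lambda)$ and $\sqrt P\le q\le P^{\nu+2}$. Hence, $Q\ge\max\{2K,P\}$, and all half-widths are below $Q/2$.

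As $2\lfloor x\rfloor+1\ge x$ for $x\ge0$, each $\mathcal B_r$ has at least $(2q)^d\ge2^{d-1}Q\ge2\Lambda Q$ points. Thus, Lemma 1 applies.

*(b) Repair power:* Fix a device. By (5), the square of each entry of a part stored in opening iteration $i$ is at most

$$\frac{16q^2}{(2r(\omega_i)+1)^{2\nu+2}}=O\Big(\frac{\epsilon P'}{\Lambda^7\omega_i^{\nu+1}}\Big). \tag{15}$$

Call the device *regular* in a frame if, for every integer $l\ge0$ with $2^{-l}\ge\epsilon$,

$$\#\{i:\omega_i\le2^{-l}\}\le\Lambda^6D\,2^{-l\nu}.$$

The count is binomial, with mean at most $c_2D2^{-l\nu}$. The right-hand side is at least six times this mean, and it is at least $\Lambda^6D\epsilon^\nu\ge\Lambda^2/4$. By the Chernoff bound, the device is irregular with probability $O(\Lambda2^{-\Lambda^2/4})=O(1/(K\Lambda^2))$.

For a regular device and $x\ge\epsilon$, grouping the $\omega_i$ into the intervals $(2^{-l-1},2^{-l}]$ gives

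$$\frac1D\sum_{i:\,\omega_i\ge x}\omega_i^{-(\nu+1)}\le\sum_{l\ge0:\,2^{-l}\ge x}2^{(l+1)(\nu+1)}\Lambda^62^{-l\nu}=O(\Lambda^6/x).$$

Take $x=\epsilon/\omega'$. By (15) and $d\le M/D$, the integer vector in a repair iteration has squared norm $O(M\omega'P'/\Lambda)\le M\omega'P'$. Hence, a regular device is never forced to stay silent.

*(c) Error probability:* The same grouping and (2) give, for independent $\omega$ and $\omega'$,

$$\Pr(\omega\omega'<\epsilon)\le c_2\epsilon^\nu+\sum_{l\ge0:\,2^{-l}\ge\epsilon}c_2^2\,2^{-l\nu}(2^{l+1}\epsilon)^\nu=O(\epsilon^\nu\Lambda)=O\Big(\frac1{K\Lambda^2}\Big).$$

By the linearity of $\gamma$, a sum is decoded correctly if every device is regular, every device has $\omega_i\omega'\ge\epsilon$ for that symbol, and its $(\nu+2)d$ coordinates are rounded correctly. These conditions depend only on the fades and noise of the frame. They fail with probability $O(\Lambda^{-2})\le1/\Lambda$.

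*(d) Rate:* A frame carries $Dp$ sums in $(\nu+2)p$ iterations, so $\sigma=D/(\nu+2)$. Also, $\ln\lfloor Q/K\rfloor\ge d(\ln q-O(1))$. Substituting in (4) gives

$$2R\ge\frac{\ln q^2}{\nu+2}-O(1)=\ln P-\frac{\ln K}{\nu(\nu+2)}-O(\ln\Lambda).$$

Lemma 2 yields the bound on $\alpha_0$. The last claim follows from $\alpha_b\le\alpha_0$ and Result 1. ∎

### D. Proof of Result 3

The lower bound follows from (7) and (8).

For the upper bound, use frames of $n=\lceil\ln(KP)\rceil\le2P$ iterations. Each of $M$ symbols occupies one coordinate in every iteration of the frame. Let $q=\sqrt{P'}/\Lambda^2$, and take a prime $Q\in[q^n,2q^n]$. Then $Q\ge\max\{2K,P\}$.

There are at most $\Lambda^n$ boxes in $\mathbb Z^n$ with half-widths in $\mathcal R$. Apply Lemma 1 to those with at least $2\Lambda^nQ$ points. A device that knows its $\omega_1,\dots,\omega_n$ forms the box with half-widths $r(\omega_i)$. If this box is one of those covered, the device represents its symbols in the double of the box, which is feasible in every iteration. Otherwise, it stays silent.

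By (2), $c_3=\mathbb E[\omega^{-1/2}]$ is finite. By Markov's inequality, $\prod_i\omega_i^{-1/2}\le(ec_3)^n$ except with probability at most $e^{-n}\le1/(KP)$. Outside that event, (5) shows that the box has at least

$$\Big(\frac{\sqrt{P'}}{2ec_3}\Big)^n\ge4\Lambda^nq^n\ge2\Lambda^nQ$$

points. Thus, a sum is wrong with probability at most $1/P+2ne^{-\Lambda^2/8}\le1/\Lambda$. Lemma 2, with $\sigma=M/n$, gives $2R\ge\ln q^2-O(1)=\ln P-O(\ln\Lambda)$. ∎
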